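# DEGREES OF FREEDOM OF THE LEAST SQUARES FIT BY AN ISOTONE VECTOR FIELD

Claude

*Autonomous unpublished manuscript*

## Foreword

Charamza's multidimensional stochastic approximation scheme is motivated by the least squares fit of vector observations by an isotone field. We determine how much noise this fit retains when the errors are Gaussian and the true field is constant or an infinitesimal rigid motion.

Let $n$ points of the unit cube in $\mathbb R^m$ be either independent and uniform, or evenly spread over all axis-parallel boxes. The expected number of degrees of freedom then has the exact order $n^{1/5}$ for $m=2$, $n^{1/3}(\log n)^{4/3}$ for $m=3$, and $n^{1-2/m}$ for $m\ge4$. For a lattice with layers parallel to a face of the cube, the order is $n^{1-1/m}$. Thus turning a square lattice through a suitable angle reduces $n^{1/2}$ to $n^{1/5}$.

## Contents

1. Introduction and motivation
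2. Evenly spread and random designs
3. Lattice designs

Appendices 1–4, References

## 1. INTRODUCTION AND MOTIVATION

Suppose that a field $f$ is observed at distinct points $x_1,\dots,x_n$ of $Q=[0,1]^m$,
$$y_t=f(x_t)+\sigma\xi_t ,$$
where the $\xi_t$ are independent standard normal vectors in $\mathbb R^m$. A field $h$ is *isotone* if $\langle h(x)-h(y),x-y\rangle\ge0$ for all $x,y$. We study the fit
$$\tilde f\in\operatorname*{argmin}_{h\ \text{isotone}}\ \sum_{t=1}^n|y_t-h(x_t)|^2. \tag*{/1/}$$

For $m=1$ this is isotonic regression, which Mukerjee (1981) used for finding roots on a lattice. Charamza (1989, Chapter 3) wrote down /1/ for $m>1$. Because of its difficulty he passed to the larger quasi-isotonic class of Dupač (1987), and the fit /1/ was left unexamined.

Isotonic regression removes noise by pooling. If $m=1$ and $f$ is constant, the fit has on average $1+\frac12+\dots+\frac1n$ levels, wherever the points lie. (See Barlow et al. (1972), and Soloff, Guntuboyina and Pitman (2019) for extensions.) We ask what replaces this harmonic number for vector fields, and whether the position of the lattice matters.

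The values of isotone fields on the design $X=\{x_1,\dots,x_n\}$ form a polyhedral cone $M(X)\subset\mathbb R^{mn}$. Let $\Pi$ be the projection onto this cone and put
$$D=E\|\Pi\xi\|^2 .$$
Call a field *rigid* if it has the form $c+Ax$ with $A$ skew-symmetric. Adding a rigid field leaves $M(X)$ unchanged. Hence for rigid $f$, and in particular for constant $f$,
$$E\,\frac1n\sum_t|\tilde f(x_t)-f(x_t)|^2=\frac{\sigma^2D}{n}.$$
The number $D$ is the statistical dimension of $M(X)$. It is also the expected dimension of the smallest face containing the fit, that is, the number of degrees of freedom (Amelunxen et al. (2014)).

The cone $M(X)$ is known in discrete geometry as the cone of expansive motions (Rote, Santos and Streinu (2003)). We know of no earlier determination of $D$ for $m\ge2$. On a cubic lattice, the one-dimensional formula applied to every coordinate line gives $D=O(n^{1-1/m}\log n)$. For points in general position this argument gives nothing.

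The closest results concern real-valued functions on lattices.

- For functions increasing in each variable, the statistical dimension is polylogarithmic when $m=2$ (Chatterjee, Guntuboyina and Sen (2018)). It is $n^{1-2/m}$ up to logarithms when $m\ge3$ (Han et al. (2019), who also treat random designs).
- For convex functions on a polytope, it is polylogarithmic when $m\le4$, and $n^{1-4/m}$ up to logarithms when $m\ge5$ (Kur et al. (2024)).

These results suggest a polylogarithmic answer in the plane, which turns out to be wrong. In Chapter 2 we give the order of $D$, up to constant factors, for evenly spread and random designs in every dimension. In Chapter 3 we turn to lattices. All designs are chosen in advance of the observations.

## 2. EVENLY SPREAD AND RANDOM DESIGNS

**Notation:**

1/ Throughout, $m\ge2$. A *box* has edges parallel to the axes, and $|B|$ is its volume. The unit vectors are $e_1,\dots,e_m$.

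2/ For fields on $X$ we write $\langle\xi,v\rangle=\sum_t\langle\xi_t,v(x_t)\rangle$ and $\|v\|^2=\sum_t|v(x_t)|^2$. A subscript $S$ restricts these sums to the points in $S$.

3/ The signs $\lesssim$ and $\asymp$ hide positive constants depending only on $m$ and on the fixed parameters of the design.

4/ $M_1$ is the set of isotone maps $\mathbb R^m\to[-1,1]^m$.

5/ The design has *property* $\mathrm P(\tau,\kappa)$ if every box $B\subset Q$ with $n|B|\ge\tau$ contains at most $\kappa n|B|$ design points, and has at least $n|B|/\kappa$ of them in its interior.

We use the identity
$$\|\Pi\xi\|=\sup\{\langle\xi,v\rangle:\ v\in M(X),\ \|v\|\le1\}. \tag*{/2/}$$
We also use the theorem of Debrunner and Flor (1964): an isotone map from a subset of $\mathbb R^m$ into a compact convex set extends to an isotone map from $\mathbb R^m$ into the same set. Thus every element of $M(X)$ may be regarded as a bounded isotone field on $\mathbb R^m$.

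**ASSUMPTIONS:**

**A1** The design is nonrandom and has property $\mathrm P(\tau,\kappa)$ with fixed $\tau,\kappa\ge1$.

**A2** The design points are independent, uniform on $Q$ and independent of the errors. The expectation defining $D$ is also taken over the design.

**THEOREM 1:** Under either A1 or A2, for all sufficiently large $n$,
$$D\asymp\begin{cases}n^{1/5},&m=2,\\ n^{1/3}(\log n)^{4/3},&m=3,\\ n^{1-2/m},&m\ge4.\end{cases}$$

The lower bound is proved in Appendix 1 and the upper bound in Appendices 2–4.

\- - -

**REMARK 1:** Here is an informal explanation of the exponent $1/5$. About $na$ points lie within distance $a$ of a side of the square, at mutual distances about $s=1/(na)$. They can follow their errors in the normal direction, provided that the whole square is stretched along this side at the rate $b=a/s^2$. The stretching costs $nb^2$ in the sum of squares and the gain is $na$. The two are equal when $na=n^{1/5}$.

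In dimension $m$ the same calculation gives $n^{(m-1)/(m+3)}$, while the interior gives $n^{1-2/m}$. These agree for $m=3$. In that case logarithmically many layers along a face contribute equally and share one stretching, which produces the power $4/3$.

**REMARK 2:** The upper bound must show that the stretching cannot be confined to a thin layer, where it would be cheap. This is the trace estimate in Lemma 4. The passage from the design points to the continuum rests on Lemma 3.

\- - -

## 3. LATTICE DESIGNS

Let $\mathcal L$ be a fixed lattice of full rank and let $X=(z+\delta\mathcal L)\cap Q$, with arbitrary $z$ and small $\delta$. Then $n\asymp\delta^{-m}$. The lattice is called *admissible* if
$$\nu=\inf\{|y_1\cdots y_m|:\ 0\ne y\in\mathcal L\}>0 .$$
The ring of integers of a totally real field of degree $m$, under its real embeddings, is an example (see Skriganov (1994)).

**THEOREM 2:** For all sufficiently small $\delta$:

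a/ every lattice satisfies $D\lesssim n^{1-1/m}$;

b/ if $\mathcal L$ has $m-1$ linearly independent vectors parallel to one face of $Q$, then $D\asymp n^{1-1/m}$;

c/ if $\mathcal L$ is admissible, then $D$ has the order given in Theorem 1.

**COROLLARY:** Let $\mathcal L$ be $\mathbb Z^2$ turned through the angle $\arctan\alpha$. If $\alpha$ is rational, then $D\asymp n^{1/2}$. If $\alpha$ is badly approximable, for example $\alpha=\sqrt2$, then $D\asymp n^{1/5}$.

We do not determine the order for other slopes.

\- - -

**PROOF OF THEOREM 2:** a/ Take a Whitney decomposition of $Q$ into dyadic cubes $R$ whose triples $3R$ lie in $Q$ and have bounded overlap. There are $\lesssim s^{1-m}$ cubes of side $s$. Keep those with $s\ge C\delta$, where $C$ is large. They miss $\lesssim\delta^{1-m}$ design points.

Let $R$ have side $s$, put $N=(s/\delta)^m$, and take $x\in X\cap R$. For a unit vector $u$, average the inequality
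$$(s+\langle u,\zeta\rangle)\,\langle v(x+\zeta)-v(x),\zeta\rangle\ge0$$
over $\zeta\in\delta\mathcal L$ with $|\zeta|\le s$. These $\zeta$ have mean zero and covariance $\gtrsim s^2I$. Hence $|v(x)|$ is at most a constant times the average of $|v(x+\zeta)|$, and so $|v(x)|\lesssim N^{-1/2}\|v\|_{3R}$.

By Lemma 2 of Appendix 2,
$$\langle\xi,v\rangle_R\le Z_RN^{-1/2}\|v\|_{3R},\qquad EZ_R^2\lesssim N^{2-2/m}\log^2(2N),$$
with $Z_R$ not depending on $v$. Now /2/ and the Cauchy–Schwarz inequality give
$$D\lesssim\delta^{1-m}+\sum_s s^{1-m}(s/\delta)^{m-2}\log^2(2s/\delta)\lesssim\delta^{1-m}.$$

b/ Let the face be $\{x:\langle x,e_1\rangle=0\}$. The layer of $X$ nearest to it has $\asymp\delta^{1-m}$ points. The field equal to $\min(\xi_{t,1},0)e_1$ on this layer and to zero at the other design points lies in $M(X)$. By /2/, $D$ is at least half the number of points in the layer.

c/ A box of volume less than $\nu\delta^m$ contains at most one lattice point. Any box can be made a cube by a diagonal map of determinant one. Such a map preserves the covolume of $\mathcal L$ and the number $\nu$, which bounds the shortest vector from below. By Minkowski's second theorem, the covering radii of all these images of $\mathcal L$ are bounded. Thus every open box of volume at least $C\delta^m$ contains a lattice point. Slicing a box into congruent pieces now gives A1.

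**PROOF OF THE COROLLARY:** The lattice vectors are proportional to $(p-q\alpha,\ p\alpha+q)$ with integers $p,q$. For rational $\alpha$, part b/ applies. For badly approximable $\alpha$ and $(p,q)\neq0$, both coordinates are $\gtrsim1/|(p,q)|$ in absolute value and one of them is $\gtrsim|(p,q)|$. Part c/ applies.

\- - -

## APPENDIX 1

Here we prove the lower bound in Theorem 1. Under A2 put $\tau=1$. Choose a set $\mathcal J$ of consecutive negative powers of two as follows:

- for $m=2$, a single number in $[C_1n^{-4/5},2C_1n^{-4/5}]$, with $C_1$ large;
- for $m=3$, all those in $[n^{-1/2},1/4]$;
- for $m\ge4$, the single number $1/4$.

Let $J=|\mathcal J|$ and $\lambda_a=a^{-3/2}J^{-1/2}$ for $a\in\mathcal J$. Let $\lambda(s)$ equal $\lambda_a$ on $[a,2a)$ for $a\in\mathcal J$, and zero elsewhere. Writing points as $(s,x')$, define
$$v^0(s,x')=\Big(-\int_s^1\lambda,\ x'\Big).$$

For $a\in\mathcal J$ define $h_a$ by $h_a^m=4^m\tau\lambda_a^{1/2}/n$. In each of the three cases, $h_a\le1$ and $h_a\lambda_a^{-1/2}\le a$ for large $n$. We can therefore tile $[a,2a]\times[0,1]^{m-1}$ by $\asymp na$ congruent boxes $S$ whose first side is between $\frac12$ and $1$ times $h_a\lambda_a^{-1/2}$, and whose other sides are between $h_a/2$ and $h_a$.

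Let $S'$ be the concentric box with half the sides of $S$. It contains a design point, surely under A1 and with probability bounded below under A2. Choose a Lipschitz function $0\le\varphi_S\le1$ that equals one on $S'$, vanishes outside $S$, and has partial derivatives bounded by $4$ divided by the corresponding side of $S$. Put
$$v=v^0+c\sum_{a\in\mathcal J}\sum_S\epsilon_S\,h_a\lambda_a^{1/2}\varphi_S\,e_1,\qquad \epsilon_S=\operatorname{sign}\sum_t\xi_{t,1}\varphi_S(x_t).$$

In the layer belonging to $a$, the quadratic form of the Jacobian of $v$ at a vector $(u_1,u')$ is at least
$$\lambda_au_1^2+|u'|^2-Cc\,(\lambda_au_1^2+\lambda_a^{1/2}|u_1||u'|).$$
This is nonnegative for a small constant $c$. Outside the layers the form is $|u'|^2$. Hence the Lipschitz field $v$ is isotone on $Q$.

The first component of $v$ is $\lesssim(aJ)^{-1/2}$ in absolute value in the layer belonging to $a$. For the smallest $a$, this bound also holds between the layer and the face. The component vanishes beyond the last layer. Thus $E\|v\|^2\lesssim n$. On the other hand,
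$$E\langle\xi,v\rangle\gtrsim\sum_{a\in\mathcal J}na\,h_a\lambda_a^{1/2}\asymp n^{1-1/m}J^{-(m+1)/(4m)}\sum_{a\in\mathcal J}a^{(m-3)/(4m)} .$$
In the three cases this has order $n^{3/5}$, $n^{2/3}(\log n)^{2/3}$ and $n^{1-1/m}$. By /2/, $(E\langle\xi,v\rangle)^2\le D\,E\|v\|^2$, and the lower bound follows.

\- - -

## APPENDIX 2

We need two auxiliary lemmas on bounded fields. The first is modelled on the entropy bounds of Dudley (1974) and Bronshtein (1976) for convex sets. Its midpoint argument comes from the theory of enlargements of monotone operators (Burachik and Svaiter (1999)). Ancona, Cannarsa and Nguyen (2016) proved the corresponding bound for $L^1$ covering numbers. The lemma serves only as a tool here.

**LEMMA 1:** There are nested partitions $\mathcal P_0,\mathcal P_1,\dots$ of $M_1$ with $\log|\mathcal P_j|\lesssim2^{jm}$ and the following property. For each class of $\mathcal P_j$ and each coordinate $i$, there are Borel functions $-1\le L\le U\le1$ on $[-1,2]^m$ such that $L\le h_i\le U$ for all $h$ in the class and $\int(U-L)^2\lesssim4^{-j}$. These brackets are nested as well.

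**PROOF:** For $h\in M_1$ let $G_h$ be a maximal monotone set containing the graph of $h$. Its points $(x,u)$ have $u\in[-1,1]^m$. By the theorem of Minty (1962), for every $z$ it contains exactly one point $p_h(z)$ with $x+u=z$. We retain only the points with $z\in Z=[-2,3]^m$.

Put $q(x,u)=\langle x,u\rangle$. This form is at most $|x+u|^2/4$, and it is concave on every plane $x+u=\text{const}$. Call a family of fields *$\varepsilon$-tight* if $q(p-p')\ge-\varepsilon^2$ for all points $p,p'$ in the union of their sets $G_h$. The whole of $M_1$ is $C$-tight. We show that for $\varepsilon\le C$ an $\varepsilon$-tight family splits into $\exp(O(\varepsilon^{-m}))$ families that are $\varepsilon/2$-tight.

Take an $\varepsilon/4$-net of $Z$ with $O(\varepsilon^{-m})$ points. For $z$ in the net, let $K_z$ be the closed convex hull of the points $p_h(z)$, with $h$ in the family. By John's theorem, after an affine change of its affine hull, $K_z$ contains a unit ball and lies in a ball of radius $m$. Hence there is a set of $O(1)$ points meeting each of the sets $\frac{31}{32}p+\frac1{32}K_z$, $p\in K_z$. Let $r_h(z)$ be a point of this set belonging to $\frac{31}{32}p_h(z)+\frac1{32}K_z$. By concavity,
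$$q(r_h(z)-p)\ge-\varepsilon^2/32\qquad(p\in G_h).$$

Group together the fields with the same function $r_h$. Let $h,h'$ be in one group, let $p\in G_h$ and $p'\in G_{h'}$, and let $c$ be the midpoint of $p$ and $p'$. For a suitable $z$ in the net, $r=r_h(z)$ satisfies $q(r-c)\le\varepsilon^2/64$. Therefore
$$q(p-p')=2q(r-p)+2q(r-p')-4q(r-c)\ge-\varepsilon^2/4 .$$
Repeating the splitting gives the partitions.

For an $\varepsilon$-tight class, let $U(x)$ and $L(x)$ be the largest and smallest $u_i$ such that $(x,u)$ lies in the closure of the union of the graphs over $[-1,2]^m$. These functions are semicontinuous. On a line in direction $e_i$ we have $U(x)-L(y)\le\varepsilon^2/(y-x)$ for $x<y$.

Fix a level $\theta$, and let $\alpha,\beta$ be the infimum and supremum of the set $\{L<\theta<U\}$ on this line. If $\alpha<\beta$, then on this set
$$\min(U-\theta,\ \theta-L)\le2\varepsilon^2/(\beta-\alpha).$$
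So the integral of this minimum over the set is at most $2\varepsilon^2$. Integrating over $\theta\in[-1,1]$ gives $\int(U-L)^2/4\le4\varepsilon^2$ on each line.

\- - -

Put $\psi(N)=N^{1/2}\log(2N)$ for $m=2$, and $\psi(N)=N^{1-1/m}$ for $m\ge3$.

**LEMMA 2:** Let $N\ge1$. Consider at most $bN$ points $z_t\in Q$ that are either

a/ fixed, with at most $b$ of them in any cube of side $N^{-1/m}$, or

b/ independent and uniform, and independent of $\xi$.

Let $A$ be a linear contraction of the error space, which may depend on the points, and put
$$Z=\sup_{h\in M_1}\sum_t\langle(A\xi)_t,h(z_t)\rangle .$$
Then $P(Z>C\psi(N))\le CN^{-2}$, with $C=C(m,b)$. In case a/ also $EZ^2\le C\psi(N)^2$.

**PROOF:** As a function of $\xi$, $Z$ is Lipschitz with constant $O(\sqrt N)$. By Jensen's inequality, its mean given the points is at most the corresponding mean for $A=I$. The latter changes by $O(1)$ when one point is moved. Since $\psi(N)^2/N\gtrsim\log^2(2N)$, Gaussian concentration and the bounded differences inequality reduce the lemma to the bound $EZ\lesssim\psi(N)$ for $A=I$.

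a/ Let $\delta=N^{-1/m}$ and let $B_t$ be the ball of radius $\delta$ about $z_t$. Average the inequality
$$(\delta|\xi_t|+\langle\xi_t,\zeta\rangle)\,\langle h(z_t+\zeta)-h(z_t),\zeta\rangle\ge0$$
over $|\zeta|\le\delta$. This gives
$$\langle\xi_t,h(z_t)\rangle\le Y_t(h):=c_m\delta^{-m-2}\int_{|\zeta|\le\delta}(\delta|\xi_t|+\langle\xi_t,\zeta\rangle)\langle h(z_t+\zeta),\zeta\rangle\,d\zeta .$$

The divergence of $h$ is a nonnegative measure of mass $O(1)$ on $[-1,2]^m$. Integration by parts shows that $EY_t(h)\lesssim\delta^{1-m}(\operatorname{div}h)(B_t)$. The balls have bounded overlap, so $\sum_tEY_t(h)\lesssim\delta^{1-m}\lesssim\psi(N)$.

The variable $Y_t(h-h')$ is Lipschitz in $\xi_t$ with constant $\lesssim\delta^{-m}\int_{B_t}|h-h'|$. Hence the process $\sum_t(Y_t-EY_t)$ is subgaussian for the metric $C\sqrt N\,\|h-h'\|_{L^2}$. Its increments are also bounded by $C(\sqrt N+\|\xi\|)\sqrt N\,\|h-h'\|_{L^2}$. Chaining along the partitions of Lemma 1, down to the scale $2^{-j}\asymp\delta$, bounds its expected supremum by a constant times
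$$N\delta+\sqrt N\sum_{2^{-j}\ge\delta}2^{j(m/2-1)}\lesssim\psi(N). \tag*{/3/}$$

b/ We may suppose that there are exactly $N$ points, and treat one coordinate $i$ at a time. Take the brackets at the scale $2^{-j}\asymp\delta=N^{-1/m}$. Each function $\xi_ih_i(z)$ is bounded above by one of the functions $\xi_i^+U(z)-\xi_i^-L(z)$, whose means are $\lesssim\delta$. By nesting, this finite class has $L^2$ bracketing entropy $\lesssim\max(\varepsilon,\delta)^{-m}$ at scale $\varepsilon\lesssim1$.

For a class with envelope $G$, the expected supremum of the centred sum of $N$ independent identically distributed terms is
$$\lesssim\sqrt N\int_0^{\|G\|_2}\sqrt{1+\log N_{[\,]}(\varepsilon)}\,d\varepsilon$$
(van der Vaart and Wellner (1996), Theorem 2.14.2). This gives /3/ again.

\- - -

## APPENDIX 3

Here we prove the upper bound in Theorem 1, apart from a logarithmic factor in the case $m=2$ under A2. That factor is removed in Appendix 4.

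We start with a discrete inequality of Korn–Poincaré type. It uses the classical fact, familiar from finite volume methods, that a Voronoi face is orthogonal to the segment joining its two sites.

**LEMMA 3:** There is $C_0=C_0(m)$ with the following property. Let $B$ be a box made of unit cubes, with even sides $L_k\ge8C_0$. Let $B^+$ be the concentric box with doubled sides. Let $\pi$ be the nearest point map onto a finite nonempty set $\mathcal N\subset B^+$. Call a unit cube $S\subset B$ *surrounded* if every unit cube of the grid within distance $C_0$ of its centre meets $\mathcal N$. Then for every isotone $w$ there are rigid fields $r_S$ such that
$$\sum_{S\ \text{surrounded}}\ \sup_S|w-r_S|\lesssim\sum_k\frac1{L_k}\int_{B^+}|w_k(\pi(y))|\,dy. \tag*{/4/}$$

**PROOF:** Put $g(x,p)=\langle w(p)-w(x),p-x\rangle\ge0$. The divergence $\mu$ of $w\circ\pi$ is carried by the Voronoi faces. On the face between $p$ and $p'$ its density is $g(p,p')/|p-p'|$, so $\mu\ge0$.

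Let $B'$ be $B$ with margins $L_k/4$ added. Test $\mu$ against a nonnegative function equal to one on $B'$, supported in $B^+$, and with $k$-th derivative at most $4/L_k$ in absolute value. This shows that $\mu(B')$ is at most a constant times the right side of /4/. It remains to prove, for surrounded $S$ with centre $z$, that
$$\sup_S|w-r_S|\lesssim\mu_S:=\mu(\{|y-z|\le C_0\}).$$

Set $\alpha=\sqrt{m+2}\,(1+\sqrt m)$, $\beta=2\alpha+\sqrt m$ and $C_0=3\alpha+3\sqrt m$. Within distance $C_0$ of $z$ we have $|\pi(y)-y|\le\sqrt m$. Let $\nu$ be the law of $\pi(y)$ when $y$ is uniform on the ball of radius $\alpha$ about $z$. Denote its mean by $\bar p$ and its covariance by $\Sigma$. Then $\Sigma\ge I$. The ball $O$ of radius $\alpha+\sqrt m$ about $z$ contains $S$ and the support of $\nu$.

For $x\in O$ consider
$$\phi(y)=|y-x|^2-|y-\pi(y)|^2 .$$
This is a maximum of affine functions, with gradient $2(\pi(y)-x)$. The set $\{\phi<\beta^2\}$ contains the open ball of radius $\beta$ about $x$. By convexity it is contained in the ball of radius $\beta+\sqrt m$ about $x$. Integration by parts gives
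$$2\int_{\{\phi<\beta^2\}}g(x,\pi(y))\,dy=\int(\beta^2-\phi)^+d\mu\lesssim\mu_S .$$
Consequently $\int g(x,p)\,\nu(dp)\lesssim\mu_S$ for all $x\in O$.

Expanding $g$ shows that
$$\int g(x,p)\,\Sigma^{-1}(p-\bar p)\,\nu(dp)=\ell(x)-w(x)$$
for an affine field $\ell$. Since $g\ge0$, we obtain $|w-\ell|\lesssim\mu_S$ on $O$.

Let $H$ be the symmetric part of the matrix of $\ell$. For $x,p\in O$, the number $\langle H(x-p),x-p\rangle$ differs from $g(x,p)$ by $O(\mu_S)$. Positivity of $g$ gives $H\ge-C\mu_SI$. Integration against $\nu\otimes\nu$ gives $\operatorname{tr}(H\Sigma)\le C\mu_S$. Hence $\|H\|\lesssim\mu_S$, and we can take $r_S(x)=\ell(x)-H(x-z)$.

\- - -

**Blocks and cells.** Under A2, property $\mathrm P(C\log n,4)$ holds with probability at least $1-1/n$. To see this, apply Chernoff's bound to the boxes with vertices in $n^{-1}\mathbb Z^m$, and approximate other boxes from inside and outside. The exceptional event contributes at most $m$ to $D$. We therefore work on designs with property $\mathrm P(\tau,\kappa)$, where $\tau=C\log n$ under A2. Below, the dependence on this $\tau$ is shown explicitly.

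Divide $[0,1]$ at the points $2^{-j}$ and $1-2^{-j}$, $1\le j\le\lceil\log_2n\rceil$. Products of the resulting intervals are called *blocks*. (Such partitions are standard in entropy bounds for monotone and convex functions; see Chatterjee, Guntuboyina and Sen (2018).) For a block $R$ with sides $a_1,\dots,a_m$ put
$$a=\min_ka_k,\qquad\rho_k=a_k/a,\qquad V=|R|/a,\qquad I(R)=n|R|^{3/4}a^{m/4}.$$

Let $\Gamma\ge8C_0$ be a constant to be chosen. Let $\Lambda=(\log n)^{1/4}$ if $m=3$, and $\Lambda=1$ otherwise. Call $R$ *regular* if
$$I(R)\ge T:=(8\Gamma)^m\Lambda^{m-1}\tau .$$
Since $I(R)\le n|R|$, a regular block uses neither end interval. The doubled boxes $R^+$ of the regular blocks lie in $Q$ and have bounded overlap.

Choose even integers $L_k\in[\Gamma\lambda_k,2\Gamma\lambda_k]$, where
$$\lambda_k=\min(\Lambda\rho_k^{1/4},\ \rho_k^{1/2}).$$
Divide $R$ and $R^+$ into congruent *cells* $S$ with sides $s_k=a_k/L_k$. Let $K_R$ be the number of cells in $R$, and put $N_R=n|S|$ and $s=\min s_k$. Then $s\ge a/(2\Gamma)$ and
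$$K_R\le(2\Gamma)^m\Lambda^{m-1}V^{1/4}a^{-(m-1)/4},\qquad \frac{s_k}{L_ks}\le\frac2\Gamma\max(1,\Lambda^{-2}\rho_k^{1/2}). \tag*{/5/}$$
For regular $R$ it follows that $N_R\ge4^m\tau$. Points on common boundaries are assigned to one block and one cell.

Given a field $v$ and rigid fields $r_S$, write
$$\omega_S=\max_k\frac{s_k}{s}\sup_S|v_k-r_{S,k}|,\qquad\eta_R=n^{-1/2}\|v\|_{R^+}.$$

**LEMMA 4:** For a suitable constant $\Gamma$ the following holds. If $v$ is isotone and $\|v\|^2\le n$, then the rigid fields $r_S$ can be chosen so that every regular block satisfies
$$\frac1{K_R}\sum_{S\subset R}\omega_S\lesssim|R|^{-1/2}(\eta_R+\Lambda^{-2}),\qquad \frac1{K_R}\sum_{S\subset R}\sup_S|v|\lesssim|R|^{-1/2}.$$

**PROOF:** In this proof the constants do not depend on $\Gamma$, $\Lambda$ or $\tau$. Define
$$A_k(R)=\frac1{n|R|}\sum_{x_t\in R^+}|v_k(x_t)|,\qquad F=\max_{R\text{ regular}}\max_k\ (\rho_k|R|)^{1/2}A_k(R).$$
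The number $F$ is finite. By the Cauchy–Schwarz inequality, $A_k(R)\lesssim|R|^{-1/2}\eta_R$.

*Step 1: bounds in terms of $F$.* The substitution $y_k=x_k/s_k$, $w_k=s_kv_k$ turns cells into unit cubes. It preserves both isotone and rigid fields. In each cell of $R^+$ choose a design point minimizing $\sum_k|w_k|/L_k$, and let $\mathcal N$ consist of these points.

All cells of $R$ are then surrounded, and the Voronoi cells have bounded volume in $B^+$. Each cell contains at least $N_R/\kappa$ design points, and a minimum does not exceed an average. Thus Lemma 3 and /5/ give
$$\frac1{K_R}\sum_{S\subset R}\omega_S\lesssim\sum_k\frac{s_k}{L_ks}A_k(R)\lesssim\frac{\eta_R+\Lambda^{-2}F}{\Gamma|R|^{1/2}}. \tag*{/6/}$$

Divide a cell $S$ into $4^m$ congruent boxes. On one of the corner boxes, the absolute value of the affine function $r_{S,k}$ is at least half its maximum on $S$. That box contains $\gtrsim N_R$ design points. It follows that
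$$\sup_S|v_k|\lesssim N_R^{-1}\sum_{x_t\in S}|v_k(x_t)|+\omega_S .$$
Together with /6/ this yields
$$\frac1{K_R}\sum_{S\subset R}\sup_S|v|\lesssim(1+F/\Gamma)\,|R|^{-1/2}. \tag*{/7/}$$

*Step 2: the trace estimate.* We show that $F\lesssim1+F/\Gamma$. After reflecting and permuting coordinates, we may assume that $R=\prod_l[a_l,2a_l]$ and $a=a_1$. Fix $k$. If $\rho_k\le2^{4m}$, the Cauchy–Schwarz bound on $A_k(R)$ suffices.

Otherwise put $d_j=2^{4m+j}a$ for $1\le j\le J$, where $d_J=a_k$. Let $\ell_j=c\,a_k^{3/4}d_j^{1/4}$, with $c$ so small that $\sum_j\ell_j\le a_k/8$. For a design point $x\in R^+$ and a sign $\pm$, construct a random path $x^0=x,x^1,\dots,x^J$ as follows:

- the first coordinate of $x^j$ is uniform on $[d_j,2d_j]$;
- its $k$-th coordinate is that of $x^{j-1}$ plus $\pm\ell_j$;
- its other coordinates are those of $x$.

Isotonicity applied to consecutive points gives
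$$\pm v_k(x)\le|v(x^J)|+\sum_{j=1}^J\frac{2d_j}{\ell_j}\big(|v(x^{j})|+|v(x^{j-1})|\big). \tag*{/8/}$$

For $j\ge1$ the points $x^j$ lie in $O(1)$ blocks $R'$. These have first side $d_j$ and other sides $a_l'\in[a_l/8,2a_l]$. Since $d_j\ge2^{4m}a$, we have $I(R')\ge I(R)$, so they are regular. Their smallest side is at least $a/8$, so their cells have sides $s_l'\gtrsim s_l$ for $l\ne1$.

Fix a cell $S'$ of $R'$. The starting points $x$ for which $x^j$ can fall into $S'$ lie in a box of volume $2a\prod_{l\ne1}s_l'\gtrsim\tau/n$. There are therefore $\lesssim na\prod_{l\neq1}s_l'$ of them. For each of them, the probability of falling into $S'$ is at most $s_1'/d_j$. Hence
$$\frac1{n|R|}\sum_xP(x^j\in S')\lesssim\frac1{K_{R'}} .$$
By /7/,
$$\frac1{n|R|}\sum_xE|v(x^j)|\lesssim(1+F/\Gamma)\,|R|^{-1/2}(a/d_j)^{1/2}.$$
For $j=0$, with $d_0=a$, this bound follows from the Cauchy–Schwarz inequality. Averaging /8/ for both signs now gives
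$$A_k(R)\lesssim(1+F/\Gamma)\,(\rho_k|R|)^{-1/2}\Big(1+\sum_j(d_j/a_k)^{1/4}\Big).$$
The last sum is bounded, so $F\le C(1+F/\Gamma)$. Choosing $\Gamma\ge2C$ gives $F\le2C$. The lemma follows from /6/ and /7/.

\- - -

**PROOF OF THE UPPER BOUND:** Fix $\Gamma$ as in Lemma 4 and let $\|v\|^2\le n$. For a cell $S$ of a regular block, let $P_S$ be the orthogonal projection onto the values of rigid fields on $X\cap S$. Then
$$\langle\xi,v\rangle_S=\langle P_S\xi,v\rangle_S+\langle(I-P_S)\xi,\,v-r_S\rangle_S\le\|P_S\xi\|\,\|v\|_S+Z_S\,\omega_S .$$
Here $Z_S$ is the supremum of $\langle(I-P_S)\xi,u\rangle_S$ over isotone $u$ with $|u_k|\le s/s_k$ on $S$.

Rescale $S$ to a unit cube. Then $Z_S$ is a variable of the kind treated in Lemma 2, the contraction being $I-P_S$ followed by multiplication of the $k$-th coordinates by $s/s_k$. Under A1 case a/ of that lemma applies. Under A2 case b/ applies conditionally on the number of points in $S$, which exceeds $2N_R$ with probability at most $e^{-cN_R}$.

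Call $S$ *bad* if $Z_S>C\psi(N_R)$. For a suitable $C$ this has probability $\lesssim N_R^{-2}$, so $E[\|\xi\|_S^2;\ S\text{ bad}]\lesssim1$. On bad cells and irregular blocks we use only the Cauchy–Schwarz inequality. Lemma 4 then gives
$$\langle\xi,v\rangle\le\sqrt n\,W+C\Theta,$$
where
$$W^2=\sum_{R\text{ irregular}}\|\xi\|_R^2+\sum_S\|P_S\xi\|^2+\sum_{S\text{ bad}}\|\xi\|_S^2,$$
$$\Theta=\sum_{R\text{ regular}}\psi(N_R)\,K_R\,|R|^{-1/2}(\eta_R+\Lambda^{-2}).$$
By /2/, it suffices to bound $EW^2$ and $\Theta^2/n$, the latter uniformly in $v$.

To sum over blocks, fix the direction of the smallest side and the other $m-1$ sides, whose product is $V$. The block is regular exactly when
$$a\ge a^*:=(T/n)^{4/(m+3)}V^{-3/(m+3)} .$$
Sums over $a$ are geometric, and any fixed positive power of $V$ has a bounded sum over the other sides. Using /5/ we obtain
$$\sum_{R\text{ irregular}}n|R|+\sum_{R\text{ regular}}K_R\lesssim n^{(m-1)/(m+3)}T^{4/(m+3)}. \tag*{/9/}$$
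There are $O(\log^mn)$ blocks, and each contains at most $\kappa(n|R|+\tau)$ points. Also $P_S$ has bounded rank. Thus
$$EW^2\lesssim n^{(m-1)/(m+3)}T^{4/(m+3)}+\tau\log^mn .$$
For $m\ge4$ this is $o(n^{1-2/m})$. For $m=3$ it is $O(n^{1/3}\log n)$. For $m=2$ it is $O(n^{1/5}\tau^{4/5})$.

It remains to bound $\Theta$. For $m\ge3$, /5/ gives
$$\psi(N_R)K_R|R|^{-1/2}\lesssim n^{1-1/m}\Lambda^{1-1/m}\,V^{(2m-3)/(4m)}\,a^{(m-3)/(4m)} .$$

If $m\ge4$, both exponents are positive and $\Theta\lesssim n^{1-1/m}$.

If $m=3$, the exponent of $a$ vanishes and $a$ takes $O(\log n)$ values. Since $\sum_R\eta_R^2\lesssim1$,
$$\Theta\lesssim n^{2/3}\Lambda^{2/3}\big((\log n)^{1/2}+\Lambda^{-2}\log n\big)\lesssim n^{2/3}(\log n)^{2/3}.$$

If $m=2$, write $a=ua^*$, where $u\ge1$ runs through a geometric sequence. Then $K_R\lesssim V^{2/5}(n/T)^{1/5}u^{-1/4}$ and $N_R\lesssim Tu^{5/4}$. Therefore
$$\Theta\lesssim\sum_R(nK_R)^{1/2}\log(2N_R)\lesssim n^{3/5}T^{-1/10}\log T\lesssim n^{3/5}. \tag*{/10/}$$

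This proves the upper bound in all cases except $m=2$ under A2, where the factor $\tau^{4/5}$ remains.

\- - -

## APPENDIX 4

Let $m=2$ and assume A2, so that $T\asymp\log n$. Put $T_0=(8\Gamma)^2$. Call a block *intermediate* if
$$T_0\le I(R)<T\qquad\text{and}\qquad\rho:=\max_k\rho_k\ge T^3 .$$

The blocks with $I(R)<T_0$ contain $\lesssim n^{1/5}$ points, by /9/ with $T_0$ in place of $T$. Since $n|R|=I(R)\rho^{1/4}$, the irregular blocks with $\rho<T^3$ contain only polylogarithmically many points. It remains to treat the intermediate blocks. We divide them into cells as before, so that $N_R\ge16$, but now some cells may be empty.

Let $R=[a,2a]\times[a_2,2a_2]$ be intermediate and let $x\in R^+$ be a design point. Use the path of Lemma 4 with two changes:

- its dyadic depths $d_j$ start at $d_1\in[8Ta,16Ta)$;
- its first step along $e_2$ is lengthened by an independent amount uniform on $[0,a_2/8]$.

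For $j\ge1$ the point $x^j$ is then uniform on a box of area $\asymp d_ja_2$, which is covered by $O(1)$ regular blocks of comparable area. By Lemma 4, $E|v(x^j)|\lesssim(d_ja_2)^{-1/2}$. In /8/ the starting point enters the right side only through $v_1(x)$. We obtain
$$|v_2(x)|\lesssim a_2^{-1}+(T/\rho)^{3/4}|v_1(x)| .$$
Since $\rho\ge T^3$, this implies
$$\rho^{1/2}|v_2(x)|\lesssim|R|^{-1/2}+|v_1(x)|. \tag*{/11/}$$

Rescale the cells to unit squares, and apply Lemma 3 with $\mathcal N$ equal to the set of all design points in $R^+$. (If there are none, $R$ contributes nothing.) Let $b_t$ be the areas of their Voronoi cells within $B^+$, and put $Y_R^2=(N_R/K_R)\sum_tb_t^2$.

Suppose that two points $y,y'$ of $B^+$ have the same nearest design point. Then an open disc of radius $r=|y-y'|/2$ about one of them contains no point of $\mathcal N$. This disc meets $B^+$ in an area $\gtrsim\min(r^2,r)$. Hence
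$$E\sum_tb_t^2\lesssim K_R\int_0^\infty e^{-cN_R\min(r^2,r)}\,r\,dr\lesssim K_R/N_R,$$
that is, $EY_R^2\lesssim1$. By /4/, /5/, /11/ and the Cauchy–Schwarz inequality,
$$\sum_{S\text{ surrounded}}\omega_S\lesssim\sum_tb_t\big(|R|^{-1/2}+|v_1(x_t)|\big)\lesssim K_R|R|^{-1/2}(1+Y_R).$$

Declare a cell bad also when it is not surrounded. This has probability $\lesssim e^{-N_R}$, so the estimate $E[\|\xi\|_S^2;\ S\text{ bad}]\lesssim1$ still holds. The intermediate blocks can now be treated like the regular ones, with the additional factors $1+Y_R$ in $\Theta$. These factors do not depend on $v$. Apply /9/ and /10/ with $T_0$ in place of $T$, using Minkowski's inequality in /10/. We obtain $EW^2\lesssim n^{1/5}$ and $E\sup_v\Theta^2\lesssim n^{6/5}$. Hence $D\lesssim n^{1/5}$, and Theorem 1 is proved.

\- - -

## REFERENCES

[1] Amelunxen, D., Lotz, M., McCoy, M. B., Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. Information and Inference 3, 224–294.

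[2] Ancona, F., Cannarsa, P., Nguyen, K. T. (2016). Quantitative compactness estimates for Hamilton–Jacobi equations. Arch. Rational Mech. Anal. 219, 793–828.

[3] Barlow, R. E., Bartholomew, D. J., Bremner, J. M., Brunk, H. D. (1972). Statistical Inference under Order Restrictions. Wiley, London.

[4] Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. Siberian Math. J. 17, 393–398.

[5] Burachik, R. S., Svaiter, B. F. (1999). ε-enlargements of maximal monotone operators in Banach spaces. Set-Valued Analysis 7, 117–132.

[6] Charamza, P. (1989). Non-standard stochastic approximation scheme. IIASA Working Paper WP-89-023.

[7] Chatterjee, S., Guntuboyina, A., Sen, B. (2018). On matrix estimation under monotonicity constraints. Bernoulli 24, 1072–1100.

[8] Debrunner, H., Flor, P. (1964). Ein Erweiterungssatz für monotone Mengen. Arch. Math. 15, 445–447.

[9] Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory 10, 227–236.

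[10] Dupač, V. (1987). Quasi-isotonic regression and stochastic approximation. Metrika 34, 117–123.

[11] Han, Q., Wang, T., Chatterjee, S., Samworth, R. J. (2019). Isotonic regression in general dimensions. Ann. Statist. 47, 2440–2471.

[12] Kur, G., Gao, F., Guntuboyina, A., Sen, B. (2024). Convex regression in multidimensions: suboptimality of least squares estimators. Ann. Statist. 52; arXiv:2006.02044.

[13] Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 341–346.

[14] Mukerjee, H. G. (1981). A stochastic approximation by observations on a discrete lattice using isotonic regression. Ann. Statist. 9, 1020–1025.

[15] Rote, G., Santos, F., Streinu, I. (2003). Expansive motions and the polytope of pointed pseudo-triangulations. In: Discrete and Computational Geometry, The Goodman–Pollack Festschrift, Springer, 699–736.

[16] Skriganov, M. M. (1994). Constructions of uniform distributions in terms of geometry of numbers. Algebra i Analiz 6, no. 3, 200–230.

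[17] Soloff, J. A., Guntuboyina, A., Pitman, J. (2019). Distribution-free properties of isotonic regression. Electron. J. Statist. 13; arXiv:1812.04249.

[18] van der Vaart, A. W., Wellner, J. A. (1996). Weak Convergence and Empirical Processes. Springer, New York.
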